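# ON THE LIMIT LAWS OF $L_p$-ERRORS OF MULTIVARIATE DENSITY ESTIMATORS

Claude

*Autonomous unpublished manuscript*

We consider kernel estimators on $\mathbb R^d$ with a nonnegative, bounded, compactly supported kernel of mean zero and nonrandom bandwidths $h\to0$, $nh^d\to\infty$. For $1<p<\infty$ we find exactly when the $L_p$-error, standardized by its mean and variance, is asymptotically normal at every uniformly continuous density. For $h$ of order $n^{-1/(d+4)}$ the condition is $|p-2|\le d/4$. For $p=1$ and arbitrary densities we determine all subsequential limit laws.

## 1. Introduction

Let $X,X_1,X_2,\dots$ be independent random vectors in $\mathbb R^d$ with a common density $f$, and put

$$f_n(x)=\frac1{nh^d}\sum_{i\le n}K\Big(\frac{x-X_i}{h}\Big),\qquad I_n(p)=\int_{\mathbb R^d}|f_n(x)-f(x)|^p\,dx. \tag{1.1}$$

We study the standardized error

$$I_n^*(p)=\frac{I_n(p)-EI_n(p)}{(\operatorname{Var}I_n(p))^{1/2}},$$

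which is taken to be $0$ if the variance vanishes. The letter $N$ denotes a standard normal variable.

The case $p=2$ goes back to Bickel and Rosenblatt (1973), and Hall (1984) covered all consistent bandwidths for twice differentiable densities. Other exponents were treated by Csörgő and Horváth (1988) and by Horváth (1991), who brought Poissonization into the problem. His theorem concerns $d=2$ and $n^{-1/4}\ll h=O(n^{-1/6})$, with the error integrated over a rectangle on which $f$ is positive and twice continuously differentiable. The method was developed by Beirlant and Mason (1995) and, for histograms, by Berlinet, Devroye and Györfi (1995); see the survey of Berlinet (1999).

Giné, Mason and Zaitsev (2003) removed all conditions on $f$ when $p=1$, and Zaitsev (2014) added rates of convergence. Their statistic is $\int|f_n-Ef_n|$, from which the bias has been discarded. Giné and Mason (2004) use the same centering for $p=2$. The question of Devroye and Györfi (1985) about the asymptotic distribution concerns the error itself. We show that, without smoothness, the answer depends on $p$, $d$ and $h$, and we locate the boundaries.

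The following conditions are used.

(C1) $K$ is a bounded probability density vanishing outside $[-1,1]^d$;

(C2) $\int uK(u)\,du=0$;

(C3) $h=h(n)$ is nonrandom, $h\to0$ and $nh^d\to\infty$.

Let $\mathscr D$ be the space of all densities with the $L_1$-metric. Let $\mathscr U$ be the space of uniformly continuous densities with the metric $\|\cdot\|_1+\|\cdot\|_\infty$. Both are complete. A property is *generic* if it holds on a dense $G_\delta$-set.

**THEOREM 1.** *Let $1<p<\infty$ and assume* (C1)–(C3). *Then $I_n^*(p)\to N$ in distribution for every $f\in\mathscr U$ if and only if*

$$h^d(nh^d)^{|p-2|}=O(1) \tag{1.2}$$

*or*

$$d\ge4\quad\text{and}\quad 2\le p\le 2+d/4. \tag{1.3}$$

*If both conditions fail, then for a generic $f\in\mathscr U$ no centering and norming constants make $I_n(p)$ converge in distribution to $N$.*

**COROLLARY.** *Let $1<p<\infty$ and assume* (C1) *and* (C2).

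(i) *If $h\asymp n^{-1/(d+4)}$, the central limit theorem holds for every $f\in\mathscr U$ if and only if $|p-2|\le d/4$.*

(ii) *It holds for every $f\in\mathscr U$ and every sequence satisfying* (C3) *if and only if $p=2$ or* (1.3) *holds.*

Thus, in the plane and at the optimal bandwidth of Horváth (1991), smoothness can be dropped for $3/2\le p\le5/2$ and for no other $p>1$. Up to dimension three, $p=2$ is the only exponent above one that requires no restriction on the bandwidth. From dimension four on there is an interval of such exponents.

For $p=1$ we describe all limit laws. Let $\mathscr L(f)$ be the set of weak limit points of the laws of $I_n^*(1)$. Let $\mathscr M$ be the set of all laws with mean $0$ and variance at most $1$, so that always $\mathscr L(f)\subset\mathscr M$. Let $\mathscr M_c$ consist of those members of $\mathscr M$ that are laws of $\phi(N)$ for some nondecreasing convex $\phi$.

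**THEOREM 2.** *Assume* (C1) *and* (C3).

(i) *If $nh^d=O(\log n)$, then $\mathscr L(f)\subset\mathscr M_c$ for every density, with equality for a generic $f\in\mathscr D$. If in addition $f$ is bounded, then $I_n^*(1)\to N$ in distribution.*

(ii) *If $\limsup nh^d/\log n=\infty$, then $\mathscr L(f)=\mathscr M$ for a generic $f\in\mathscr D$.*

Part (ii) applies to every bandwidth $h=n^{-a}$, $0<a<1/d$. A single density then produces every law in $\mathscr M$, discrete laws included, in the manner of the universal laws of Doeblin (1940). For $p=1$ we do not determine the exact range of bandwidths giving normality on all of $\mathscr U$.

Informally, a cube of side $h$ contributes to the nonlinear part of the error in proportion to $(\text{noise}+|\text{bias}|)^{p-2}$. Condition (1.2) prevents one cube from outweighing all the others. Condition (1.3) has a different source. The bias of a nonnegative kernel cannot be $o(h^2)$ in $L_1$, and for $p>2$ this unavoidable bias enlarges the variance.

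The order of that variance is not known in advance, so we need a de-Poissonization that works relative to the variance itself. The conditioning step in it comes from Beirlant and Mason (1995). We also use Stein's method for dependency graphs [Tikhomirov (1980), Baldi and Rinott (1989)], a local form of the classical lower bound for the bias [Devroye and Györfi (1985)], relaxation by rapid oscillations [Young (1969)] and the inequality of Ehrhard (1983).

## 2. Proofs

Lemmas 1 and 2 give a central limit theorem for local functionals. Lemmas 3–5 bound the variance from below and prove sufficiency in Theorem 1, and Lemma 6 prepares necessity. Lemmas 7–9 deal with $p=1$. Inequalities are asserted for large $n$, and $c,C$ are positive constants that do not depend on $n$.

Write $\mu$ for the law of $X$ and

$$v=h^d,\qquad \lambda=nv,\qquad \rho=v\lambda^{(p-2)^+/2},\qquad b=Ef_n-f,\qquad m=\lambda^{1/2}b.$$

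We may assume that $K\le\kappa=\operatorname{ess\,sup}K$ everywhere. For $j\in\mathbb Z^d$, let $Q_j=h(j+[0,1)^d)$, and let $Q_j^*$ be the union of $Q_j$ and its neighbours. The $\mu$-measure of a cube of side $Ch$ tends to zero uniformly in its position.

Let $\Pi_k=\sum_{i\le k}\delta_{X_i}$. Let $\eta$ be Poisson with mean $n$ and independent of the observations, and put $\Pi=\Pi_\eta$ and $\xi=n^{-1/2}(\eta-n)$. With $\psi(u)=|u|^p$ and $k_y(x)=\lambda^{-1/2}K((x-y)/h)$, define for a finite configuration $\pi$

$$Z(x)=\int k_y(x)\,(\pi-n\mu)(dy),\qquad T=\int\psi(m+Z)\,dx.$$

Then $T(\Pi_n)=\lambda^{p/2}I_n(p)$. Put $\sigma^2=\operatorname{Var}T(\Pi_n)$ and $R(a,z)=\psi(a+z)-\psi(a)-\psi'(a)z$, where $\psi'(0)=0$. We have

$$T=\text{const}+\int\ell\,d\pi+\sum_jV_j,\qquad \ell(y)=\int\psi'(m)k_y\,dx,\qquad V_j=\int_{Q_j}R(m,Z)\,dx. \tag{2.1}$$

Considering $|z|\le|a|/2$ and $|z|>|a|/2$ separately gives

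$$0\le R(a,z)\le C(|a|+|z|)^{p-2}z^2. \tag{2.2}$$

Let $s^2(x)=nEk_X^2(x)$. Then $\int s^2=\int K^2$, and $s$ is bounded if $f$ is. By Rosenthal's inequality, under both $\Pi$ and $\Pi_n$,

$$E|Z(x)|^r\le C\big(s^r(x)+\lambda^{1-r/2}s^2(x)\big),\qquad r\ge2. \tag{2.3}$$

For fixed $n$ and $r\geq 1$, the norm $\|Z(\Pi)\|_r$ is at most a multiple of $\eta+n$. Hence $\sum EV_j(\Pi)<\infty$ when $f$ is bounded.

A countable family of functionals is *local* if each member is attached to a cube $Q_j$ and depends only on the points within distance $Ch$ of it, and at most $C$ members are attached to any cube.

**LEMMA 1.** *Let $(Y_i)$ be a local family with $EY_i(\Pi)=0$. Put $S=\sum Y_i$ and $a_r=\sum E|Y_i(\Pi)|^r$, and suppose that $a_1<\infty$. Under both $\Pi$ and $\Pi_n$,*

$$ES^2\le Ca_2,\qquad ES^4\le C(a_2^2+a_4). \tag{2.4}$$

*Under $\Pi$,*

$$|Ee^{iS}-\exp(-ES^2/2)|\le C(a_3+a_4^{1/2}). \tag{2.5}$$

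*The assertions about $\Pi$ hold for every Poisson process, with constants depending only on $d$ and the constants in the definition of locality.*

PROOF. Under a Poisson process the $Y_i$ have a dependency graph of bounded degree, and (2.4) follows by expanding the powers.

Let $S_i$ be the sum of $Y_i$ and its neighbours in this graph. For $0\le t\le1$,

$$EY_ie^{itS}=EY_i\big(e^{itS}-e^{it(S-S_i)}\big)=it\,EY_iS_ie^{itS}+O(E|Y_i|S_i^2).$$

The sum $\sum Y_iS_i$ has mean $ES^2$ and variance at most $Ca_4$. Therefore $\varphi(t)=Ee^{itS}$ satisfies $|\varphi'(t)+t\,ES^2\varphi(t)|\le C(a_3+a_4^{1/2})$. Integration gives (2.5).

For a Borel set $A$, the law of the restriction of $\Pi_n$ to $A^c$ has density

$$P\{\Pi(A)=n-k\}/P\{\eta=n\} \tag{2.6}$$

with respect to that of $\Pi$, where $k$ is the number of points in $A^c$. This density is bounded by an absolute constant if $\mu(A)\ge1/4$. Divide the $Y_i$ into two groups at a median of the first coordinate of $X$. Each group depends only on a set of measure at most $3/4$, so (2.4) carries over to $\Pi_n$. □

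**LEMMA 2.** *Let $T=\mathrm{const}+\int\ell\,d\pi+\sum V_j$, where $V_j$ depends only on the points in $Q_j^*$ and $\sum E|V_j(\Pi)|<\infty$. Let $\sigma^2=\operatorname{Var}T(\Pi_n)>0$. If for some $q\ge4$*

$$\sum_jE|V_j(\Pi)|^q=o(\sigma^q)\quad\text{and}\quad\sup|\ell|=o(\sigma), \tag{2.7}$$

*then $(T(\Pi_n)-ET(\Pi_n))/\sigma\to N$ in distribution.*

PROOF. Expectations refer to $\Pi$ unless indicated otherwise.

*Step 1: orthogonal decomposition.* Take the Hoeffding decomposition with respect to the independent restrictions of $\Pi$ to the cubes:

$$\sum_j(V_j-EV_j)=\sum_BU_B.$$

Here $B$ runs over the nonempty subsets of $\mathbb Z^d$ contained in a translate of $\{-1,0,1\}^d$, and $U_B$ depends on the cubes indexed by $B$. The $U_B$ are centered and orthogonal. Each is a bounded number of signed conditional expectations of nearby $V_j$, so $\sum E|U_B|^q=o(\sigma^q)$. The decomposition also holds almost surely under $\Pi_n$.

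Put

$$\alpha=E\ell(X)+n^{-1}\sum_j\operatorname{Cov}(U_{\{j\}},\Pi(Q_j)),\qquad L_j=\int_{Q_j}(\ell-\alpha)\,d(\pi-n\mu).$$

For $1\le r\le2$ we have $\sum_jE|\Pi(Q_j)-n\mu(Q_j)|^r\le3n$. Hölder's inequality therefore gives $\alpha=o(\sigma)$.

Let $W_{\{j\}}=U_{\{j\}}+L_j$, and let $W_B=U_B$ for all other $B$. These variables are orthogonal, their sum is uncorrelated with $\eta$, and

$$T(\Pi_n)=\text{const}+\sum_BW_B(\Pi_n).$$

By (2.4), $\sigma^2\le C\sum EW_B^2$. We may thus rescale so that

$$\sum EW_B^2=1,\qquad\sum E|U_B|^q\to0,\qquad\sup|\ell-\alpha|\to0.$$

*Step 2: truncation.* Choose $\varepsilon_n\to0$ with $\max EU_B^2=o(\varepsilon_n)$. Put $\nu_j=EL_j^2$ and $J=\{j:\nu_j>\varepsilon_n\}$. For each $j$, either $\nu_j\le4EW_{\{j\}}^2$ or $\nu_j\le4EU_{\{j\}}^2$, and the first alternative holds on $J$. Hence

$$\sum_{j\in J}\nu_j\le4,\qquad |J|\le4/\varepsilon_n,\qquad\sum_{j\notin J}\nu_j^{q/2}\to0.$$

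In particular, the $U_B$ with $B\cap J\ne\emptyset$ have total variance $o(1)$.

Fix $\varepsilon>0$. The jumps of $L_j$ are eventually smaller than $\varepsilon/q$. For $j\notin J$ and $t\ge\varepsilon$, Bennett's inequality gives

$$P\{|L_j|>t\}\le2\Big(\frac{eq\nu_j}{\varepsilon t}\Big)^{qt/\varepsilon}\le2\Big(\frac{eq\nu_j}{\varepsilon t}\Big)^{q}.$$

It follows that the $W_B$ with $B\cap J=\emptyset$ satisfy Lindeberg's condition. Truncate them at a level tending slowly to zero and center them again.

Let $S$ be the sum of these truncated variables and of the $L_j$, $j\in J$. By (2.4), $\sum W_B-S\to0$ in mean square and $ES^4=O(1)$, under both $\Pi$ and $\Pi_n$. It suffices to prove that $S(\Pi_n)\to N$, since the mean and the variance then converge as well.

*Step 3: conditioning.* Fix $M$ and divide $\mathbb R^d$ into $M$ parallel slabs of measure $1/M$. The cubes of each summand of $S$ meet at most two slabs. So there is a slab $A$ such that the summands whose cubes meet $A$ have total variance at most $C/M$. Let $S'$ be the sum of the other summands. Then $E(S-S')^2\le C/M$ under both laws.

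Put $\xi'=n^{-1/2}(\Pi-n\mu)(A^c)$ and pass to a subsequence along which

$$\operatorname{Var}S'\to a=1+O(M^{-1/2}),\qquad\operatorname{Cov}(S',\xi')=\operatorname{Cov}(S',\xi)\to a'=O(M^{-1/2}).$$

A linear combination of $S'$ and $\xi'$ splits into two independent parts. The part from the cubes in $J$ is a compensated Poisson integral with bounded variance and uniformly small jumps. The other is a local sum with $a_2=O(1)$ and $a_4\to0$, to which (2.5) applies. Hence $(S',\xi')$ converges to a Gaussian pair with the limiting covariances.

By the local limit theorem for the Poisson law, (2.6) equals $M^{1/2}\exp(-M\xi'^2/2)+o(1)$, uniformly in $k$. In the limit, this weight conditions the Gaussian pair on the vanishing of the sum of $\xi'$ and an independent normal variable of variance $1/M$. That sum has variance one. Therefore

$$Ee^{itS'(\Pi_n)}\to\exp\{-t^2(a-a'^2)/2\}.$$

Letting $M\to\infty$ completes the proof. □

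The variance is bounded from below through a second difference. Let $Y=m+Z(\Pi_{n-2})$ and

$$\Delta(x;y,z)=E\big[\psi(Y+k_y+k_z)-\psi(Y+k_y)-\psi(Y+k_z)+\psi(Y)\big](x).$$

This is nonnegative, because $\psi$ is convex and $K\ge0$. Put $\Delta(x)=\iint\Delta(x;y,z)\,\mu(dy)\mu(dz)$.

**LEMMA 3.** *Assume* (C1) *and* (C3). *If $f$ is bounded or $p=1$, then*

$$\sigma^2\ge cn^2\sum_{j:\,\mu(Q_j^*)>0}\mu(Q_j^*)^{-2}\Big(\int_{Q_j}\Delta(x)\,dx\Big)^2. \tag{2.8}$$

PROOF. The function $H(y,z)=\int\Delta(x;y,z)\,dx$ differs from $E[T(\Pi_n)\mid X_{n-1}=y,X_n=z]$ by functions of one variable. Let $H_0$ be its doubly centered version. The Hoeffding decomposition of $T(\Pi_n)$ gives $\sigma^2\ge\binom n2\|H_0\|^2$, with the norm of $L_2(\mu\times\mu)$.

Now $H(y,z)=0$ unless $z\in y+[-2h,2h]^d$. By the Cauchy–Schwarz inequality,

$$\|H_0\|^2\ge\|H\|^2-2\int\Big(\int H(y,z)\,\mu(dz)\Big)^2\mu(dy)\ge(1-o(1))\|H\|^2.$$

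The integral of $H$ over $Q_j^*\times Q_j^*$ is at least $\int_{Q_j}\Delta$, and these sets overlap at most $3^d$ times. Applying the Cauchy–Schwarz inequality on each of them gives (2.8). □

**LEMMA 4.** *Assume* (C1)–(C3) *and let $f\in\mathscr U$. There is a closed ball $B\subset\{f>0\}$ such that $\int_B|b|\ge ch^2$.*

PROOF. The operator $\mathcal A=\frac12\sum_{i,j}\big(\int u_iu_jK(u)\,du\big)\partial_i\partial_j$ is elliptic. Suppose that $\mathcal Af=0$ on $\{f>0\}$ in the sense of distributions. Since $f$ vanishes at infinity, the set on which it attains its maximum is nonempty and compact. By Weyl's lemma and the strong maximum principle, this set is also open, which is impossible.

Hence $\int f\mathcal A\chi\ne0$ for some smooth $\chi$ supported in a closed ball $B\subset\{f>0\}$. By (C2),

$$h^{-2}\int b\chi=h^{-2}\iint f(y)K(u)\{\chi(y+hu)-\chi(y)\}\,du\,dy\to\int f\mathcal A\chi.$$

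The assertion follows. □

**LEMMA 5.** *Let $p>1$ and $f\in\mathscr U$. If* (C1)–(C3) *and one of* (1.2) *and* (1.3) *hold, then the terms in* (2.1) *satisfy* (2.7) *with $q=2p+6$.*

PROOF. Uniform continuity gives $\sup|b|\to0$, so

$$1+\sup|m|=o(\lambda^{1/2}). \tag{2.9}$$

Define

$$A_n=\{x:\lambda s^2(x)\ge1\},\qquad w=s^2(s+|m|)^{p-2}1_{A_n},\qquad w_j=\int_{Q_j}w.$$

*Step 1: the variance.* Let $x\in A_n$ and $0\le t\le2\kappa\lambda^{-1/2}$. Then $Y(x)+t$ has mean $m+O(s)$ and variance between $s^2/2$ and $s^2$. Its fourth central moment is $O(s^4)$. Its second moment is therefore of exact order $(s+|m|)^2$, and its fourth moment is $O((s+|m|)^4)$.

By the Paley–Zygmund and Markov inequalities, $|Y(x)+t|$ lies between $c(s+|m|)$ and $C(s+|m|)$ with probability at least $c$. Thus

$$E\psi''(Y(x)+t)\ge c(s+|m|)^{p-2}.$$

Write the second difference as a double integral of $\psi''$ and use $Ek_X(x)\ge\lambda^{1/2}s^2/(\kappa n)$. This gives $\Delta\ge c(v/n)s^2w$. Since $\mu(Q_j^*)\le Cv$, Lemma 3 yields

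$$\sigma^2\ge c\sum_j\Big(\int_{Q_j}s^2w\Big)^2. \tag{2.10}$$

On the ball $B$ of Lemma 4 we have $c\le s\le C$, and $B$ meets $O(1/v)$ cubes. Therefore

$$\sigma^2\ge cv\Big(\int_B(1+|m|)^{p-2}\Big)^2. \tag{2.11}$$

We claim that

$$\sigma\ge c\rho,\qquad v\sup w=o(\sigma),\qquad\sigma^2\ge cv/\lambda. \tag{2.12}$$

The last inequality is immediate from (2.9) and (2.11).

If $p<2$, the same relations give $\sigma^2/(v\lambda^{p-2})\to\infty$, and (1.2) implies $\sigma/v\to\infty$. If $p=2$, then $\sigma^2\ge cv$, and again $\sigma/v\to\infty$. In both cases $\rho=v$ and $w\le s^p\le C$, so the claim holds.

Let $p>2$. Then $v\sup w=o(\rho)$ by (2.9). Under (1.2) we have $\sigma^2\ge cv\ge c\rho^2$. Under (1.3), put $r=\max(1,p-2)$, so that $4r\le d$. If $p\le3$ we use the boundedness of $b$, and if $p>3$ we use Jensen's inequality, to obtain from Lemma 4

$$\int_B|b|^{p-2}\ge c\Big(\int_B|b|\Big)^r\ge ch^{2r}\ge cv^{1/2}.$$

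Now (2.11) gives $\sigma^2\ge cv^2\lambda^{p-2}=c\rho^2$. This proves (2.12). It also follows that

$$\sup|\ell|\le pv\lambda^{(p-2)/2}\sup|b|^{p-1}=o(\rho)=o(\sigma).$$

*Step 2: the set $A_n$.* On this set, (2.2) gives $R(m,Z)\le Cw(1+|Z|/s)^{\max(p,2)}$. By (2.3), all moments of $Z/s$ are bounded there. Minkowski's inequality yields

$$E\Big(\int_{Q_j\cap A_n}R(m,Z)\Big)^q\le Cw_j^q.$$

For every $p>1$ we have $vw/\rho\le Cs$. By Jensen's inequality,

$$(w_j/\rho)^3\le v^{-1}\int_{Q_j}(vw/\rho)^3\le C\rho^{-1}\int_{Q_j}s^2w.$$

Hence $\sum w_j^6\le C\rho^4\sigma^2\le C\sigma^6$, by (2.10) and (2.12). Since $\max w_j=o(\sigma)$ and $q>6$, we get $\sum w_j^q=o(\sigma^q)$.

*Step 3: the complement of $A_n$.* Here $E|Z|^r\le C\lambda^{1-r/2}s^2$ for $r\ge2$. Moreover, $R(m,Z)\le C(|Z|^p+(\rho/v)Z^2)$. Consequently

$$\sum_jE\Big(\int_{Q_j\setminus A_n}R(m,Z)\Big)^q\le v^{q-1}\int_{A_n^c}ER(m,Z)^q\le C\rho^qv^{-1}\lambda^{1-q/2}.$$

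By (2.12), $\sigma^q\ge c\rho^{q-2}v/\lambda$. The ratio of these two bounds is $O(\lambda^{(p-2)^++2-q/2})$, which tends to zero. □

For the constructions we use two continuity properties, both for fixed $n$. First, $f_n\in L_p$ depends continuously on the observations, since translation is continuous in $L_p$. Second, the law of $I_n(p)$ depends continuously on $f\in L_1\cap L_p$, since samples from nearby densities can be made to coincide with high probability. Distances between laws are Lévy distances.

Let $G$ be a measurable centered Gaussian field with $EG(u)G(u')=\int K(u-y)K(u'-y)\,dy$, and put

$$W=\int_{[0,1]^d}|G(u)|^{\min(p,2)}\,du.$$

The Hermite expansion of an even function shows that the integrands have nonnegative covariances, which are positive near the diagonal. Thus $W$ is nondegenerate. Being nonnegative, it is not normal.

**LEMMA 6.** *Let $p>1$, assume* (C1)–(C3), *and suppose that* (1.2) *and* (1.3) *both fail. Let $O_k$ be the set of $f\in\mathscr U$ for which, for some $n\ge k$, an increasing affine function of $I_n(p)$ has a law at distance less than $1/k$ from that of $W$. Then $O_k$ is open and dense.*

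PROOF. Openness follows from continuity. To prove density, we work along a subsequence on which $v\lambda^{|p-2|}\to\infty$. We have $p\ne2$, and if $p>2$, then $d<4r$, where $r=\max(1,p-2)$.

The positive smooth densities $g$ that are constant near the origin and proportional to $e^{-|x|}$ near infinity are dense in $\mathscr U$. Fix such a $g$ and $0<\varepsilon<1/4$. Let the sample come from $g$, and let $b$, $Z$ and $s$ refer to $g$. Then $|b|\le C_0h^2g$, $s^2\le Cg$, and $b=0$ on $Q_0$.

*Step 1: removing the linear term.* For $1/2\le\beta\le2$, consider the variable that takes the values $1$ and $-\beta$ with probabilities proportional to $\beta^{p-1}$ and $1$. The expectation of $\psi'$ at this variable is zero. Its mean is

$$\frac{\beta^{p-1}-\beta}{1+\beta^{p-1}},$$

which vanishes at $\beta=1$ and has derivative $(p-2)/2\ne0$ there. Hence there are $c_p>0$ and such variables $\zeta(y)$, $|y|\le c_p$, with $E\zeta(y)=y$ and with laws depending continuously on $y$.

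Put $C_1=C_0/c_p$ and

$$(\delta,t)=\begin{cases}(1,\varepsilon),&p<2,\\ (C_1h^2/\varepsilon,\ \varepsilon),&2<p\le3,\\ (1,\ C_1h^2),&p>3.\end{cases}$$

For $x\notin Q_0$, let $\zeta_x$ be zero with probability $1-\delta$, and otherwise distributed as

$$tg(x)\,\zeta\big(b(x)/(\delta tg(x))\big).$$

For $x\in Q_0$, let $\zeta_x=0$ if $p<2$, and $\zeta_x=\pm\varepsilon g(0)$ with equal probabilities if $p>2$. Write $E_\zeta$ for averaging over $\zeta_x$ alone. In all cases,

$$E_\zeta\zeta_x=b(x),\qquad E_\zeta\psi'(\zeta_x)=0. \tag{2.13}$$

The variable $a_x=g(x)+b(x)-\zeta_x$ has mean $g(x)$ and satisfies $|a_x-g(x)|\le3\varepsilon g(x)$. Define

$$\tilde I=\int E_\zeta|f_n(x)-a_x|^p\,dx.$$

By (2.13),

$$\lambda^{p/2}\tilde I=\text{const}+\sum_j\tilde V_j,\qquad\tilde V_j=\int_{Q_j}\tilde R,\qquad\tilde R(x)=E_\zeta R(\lambda^{1/2}\zeta_x,Z(x)).$$

*Step 2: one cube dominates.* Let $p<2$ and $x\notin Q_0$. If $\lambda g\ge1$, then $\tilde R\le C(\lambda^{1/2}g)^{p-2}Z^2$ and $EZ^4\le Cg^2$. If $\lambda g<1$, then $\tilde R\le C|Z|^p$ and $E|Z|^{2p}\le C\lambda^{1-p}g$. In both cases $E\tilde R^2\le C\lambda^{p-2}g^{p-1}$. Hence

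$$\sum_{j\ne0}E\tilde V_j^2(\Pi)\le Cv\lambda^{p-2}=o(\rho^2).$$

Let $p>2$. Then $\delta t^{p-2}\le Ch^{2r}$, so outside $Q_0$ we have $\tilde R\le C(\lambda^{(p-2)/2}h^{2r}Z^2+|Z|^p)$. Hence

$$\sum_{j\ne0}E\tilde V_j^2(\Pi)\le Cv(\lambda^{p-2}h^{4r}+1)=o(\rho^2).$$

By (2.4), in either case $\lambda^{p/2}\tilde I=\text{const}+\tilde V_0(\Pi_n)+o_P(\rho)$.

If $p<2$, then $\tilde V_0/\rho=\int_{[0,1]^d}|Z(hu)|^p\,du$. If $p>2$, Taylor's formula, (2.2) and (2.3) give

$$\tilde V_0/\rho=\tfrac12p(p-1)(\varepsilon g(0))^{p-2}\int_{[0,1]^d}Z^2(hu)\,du+o_P(1).$$

The finite-dimensional distributions of $Z(hu)$ converge to those of $g(0)^{1/2}G(u)$, and its moments are bounded. Replacing these integrals by averages over $M$ independent uniform points causes a mean square error of at most $C/M$, uniformly in $n$. Thus $\tilde V_0/\rho$ converges in law to a positive multiple of $W$. Fix $n\ge k$ so large that an increasing affine function of $\tilde I$ is at distance less than $1/k$ from $W$.

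*Step 3: a density that realizes $\tilde I$.* Let $a_x$ take the values $a_i(x)$ with probabilities $\theta_i(x)$, $i=1,2,3$. Divide $[0,1)$ into consecutive intervals of lengths $\theta_i(x)$. Put $g_l(x)=a_i(x)$ when the fractional part of $lx_1$ lies in the $i$th interval.

As $l\to\infty$, the indicator of this event converges to $\theta_i$ in the weak-star topology of $L_\infty$. For simple functions $\theta_i$ this is periodic averaging, and the general case follows by uniform approximation. Hence $\int g_l\to1$, the measures $g_l\,dx$ converge weakly to $g\,dx$, and

$$\int|u-g_l|^p\to\int E_\zeta|u(x)-a_x|^p\,dx\qquad\text{for every }u\in L_p.$$

Construct samples from the densities $g_l/\int g_l$ that converge almost surely to a sample from $g$. Their estimators converge in $L_p$, so their errors $I_n(p)$ converge almost surely to $\tilde I$.

For large $l$, the normalized density differs from $g$ by at most $4\varepsilon g$. Convolution with a sufficiently narrow smooth density turns it into a member of $O_k$ within $5\varepsilon(1+\|g\|_\infty)$ of $g$. Since $\varepsilon$ is arbitrary, $O_k$ is dense. □

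In the remaining lemmas $p=1$.

**LEMMA 7.** *Under* (C1) *and* (C3), *every density satisfies $n\operatorname{Var}I_n(1)=\sigma^2/v\ge e^{-o(\lambda)}$.*

PROOF. Let $x$ be a Lebesgue point of $f$ with $f(x)>0$, and put

$$S=\lambda^{1/2}Y(x)=\sum_{i\le n-2}K((x-X_i)/h)-\lambda f(x).$$

Let $M$ be the number of these observations in $x+[-h,h]^d$, so that $EM\sim2^d\lambda f(x)$. Then $S$ is distributed as the position at time $M$ of a random walk independent of $M$. The walk starts at $-\lambda f(x)$. Its steps lie in $[0,\kappa]$ and have mean $2^{-d}+o(1)$.

At the first time $M'$ at which the walk is at least $-5\kappa/4$, it lies in $[-5\kappa/4,-\kappa/4]$. By Chebyshev's inequality, there are $\varepsilon_n\to0$ such that $|M'-EM|\le\varepsilon_n\lambda$ with probability at least $1/2$. Stirling's formula now gives

$$P\{-5\kappa/4\le S\le-\kappa/4\}\ge\tfrac12\min_{|k-EM|\le\varepsilon_n\lambda}P\{M=k\}=e^{-o(\lambda)}.$$

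For $S$ in this interval and $a,a'\ge3\kappa/4$,

$$|S+a+a'|-|S+a|-|S+a'|+|S|=2\min(|S|,a,a',a+a'-|S|)\ge\kappa/2.$$

Also, $v^{-1}P\{K((x-X)/h)\ge3\kappa/4\}$ has a positive limit. Hence $\Delta(x)\ge v^2e^{-o(\lambda)}$.

Given $\varepsilon>0$, there is therefore a bounded set $A$ of positive Lebesgue measure such that, for all large $n$ and all $x\in A$,

$$\Delta(x)\ge v^2e^{-\varepsilon\lambda},\qquad\mu(x+[-2h,2h]^d)\le Cv.$$

Lemma 3 yields $\sigma^2\ge c\lambda^2e^{-2\varepsilon\lambda}\sum_j|Q_j\cap A|^2\ge cve^{-2\varepsilon\lambda}$. □

We use Ehrhard's inequality in the following form. If $F$ is a continuous convex function of a Gaussian element of a separable Hilbert space, then $t\mapsto\Phi^{-1}(P\{F\le t\})$ is concave where the probability is positive, $\Phi$ being the standard normal distribution function. Equivalently, $F$ has the law of $\phi(N)$ for a nondecreasing convex $\phi$. This class of laws is weakly closed, since $\phi$ is the quantile function composed with $\Phi$, and quantile functions converge at continuity points.

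**LEMMA 8.** *Assume* (C1). *For every $n$, every $h>0$ and every density, there is a nondecreasing convex $\phi$ such that*

$$\big|E\exp(itn^{1/2}I_n(1))-E\exp(it\phi(N))\big|\le C(1+|t|)^3n^{-1/100},\qquad t\in\mathbb R,$$

*where $C$ depends only on $K$ and $d$.*

PROOF. The $L_1$-error is invariant under a change of scale, so we take $h=1$. Then $T(\Pi_n)=n^{1/2}I_n(1)$. We first approximate the joint law of $T=T(\Pi)$ and $\xi$. Fix $t,u$ and put $M=1+|t|+|u|$.

Call $Q_j$ heavy if $\mu(Q_j)>n^{-1/10}$, and light otherwise. Write $Z=Z_1+Z_2$ and $\xi=\xi_1+\xi_2$ for the centered contributions of the heavy and the light cubes. The function $Z_1$ vanishes outside a fixed set $D$ with $|D|\le3^dn^{1/10}$. Let $\mathcal G$ be generated by the points in the heavy cubes. Then $E[T\mid\mathcal G]=\Gamma(Z_1)$, where

$$\Gamma(z)=\int E|m+z+Z_2|\,dx$$

is continuous and convex on $L_2(D)$.

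*Step 1: the light cubes.* Let $\mu_j\le3^dn^{-1/10}$ be the measure of the light cubes in $Q_j^*$, and let $\xi_{2,j}$ be the contribution of $Q_j$ to $\xi_2$. Put

$$Y_j=t\int_{Q_j}\big(|m+Z_1+Z_2|-|m+Z_1|\big)\,dx+u\xi_{2,j}.$$

Since $|Y_j|\le M(\int_{Q_j}|Z_2|+|\xi_{2,j}|)$, we have

$$E[Y_j^2\mid\mathcal G]\le CM^2\mu_j,\qquad E[Y_j^4\mid\mathcal G]\le CM^4n^{-1/10}\mu_j.$$

Let $\tau^2=\operatorname{Var}(tT+u\xi\mid\mathcal G)$. A conditional application of (2.5) gives

$$\big|E[e^{i(tT+u\xi)}\mid\mathcal G]-\exp\{it\Gamma(Z_1)+iu\xi_1-\tau^2/2\}\big|\le CM^3n^{-1/20}.$$

The variable $\tau^2$ is a sum of conditional covariances of nearby $Y_j$ and $Y_k$. These form a local family of functionals of the heavy points, and they are bounded by $CM^2(\mu_j+\mu_k)$. By (2.4), $\operatorname{Var}(\tau^2)\le CM^4n^{-1/10}$. After taking expectations, we may therefore replace $\tau^2$ by

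$$E\tau^2=\operatorname{Var}(tN_1+uN_2).$$

Here $(N_1,N_2)$ is centered Gaussian, and its covariance matrix is the expected conditional covariance matrix of $(T,\xi)$.

*Step 2: the heavy cubes.* Let $(G_1,N_3)$ be a centered Gaussian element of $L_2(D)\times\mathbb R$ with the covariance of $(Z_1,\xi_1)$, independent of $(N_1,N_2)$. Both $(Z_1,\xi_1)$ and $(G_1,N_3)$ are sums of $n$ independent, identically distributed centered terms $(z,a)$. The terms of the two sums have equal covariances and satisfy $E(\|z\|_3+|a|)^3\le Cn^{-3/2}$.

In the definition of $\Gamma$, replace $|\cdot|$ on $D$ by $(\varepsilon^2+|\cdot|^2)^{1/2}$, with $\varepsilon=n^{-1/5}$. The resulting function $\Gamma_\varepsilon$ differs from $\Gamma$ by at most $\varepsilon|D|\le Cn^{-1/10}$. For $k\le3$, its $k$th derivative in a direction $z$ is bounded by $C\varepsilon^{1-k}|D|^{1-k/3}\|z\|_3^k$. The third derivative of $\exp(it\Gamma_\varepsilon+iu\xi_1)$ in the direction $(z,a)$ is thus at most $CM^3n^{2/5}(\|z\|_3+|a|)^3$.

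Exchanging the $n$ summands one at a time, as in Lindeberg's proof, costs $CM^3n^{-1/10}$. With $T'=\Gamma(G_1)+N_1$ and $\xi'=N_2+N_3$, we obtain

$$\big|Ee^{i(tT+u\xi)}-Ee^{i(tT'+u\xi')}\big|\le CM^3n^{-1/20}. \tag{2.14}$$

The variable $\xi'$ is standard normal.

*Step 3: fixed sample size.* Let $\delta=n^{-1/100}$ and $\omega(x)=\exp(-x^2/(2\delta^2))=Ee^{iNx/\delta}$. Averaging (2.14) over $u=N/\delta$ gives

$$\big|Ee^{itT}\omega(\xi)-Ee^{itT'}\omega(\xi')\big|\le C(1+|t|)^3\delta^{-3}n^{-1/20}=C(1+|t|)^3\delta^2.$$

One observation changes $T$ by at most $n^{-1/2}$, so $|T(\Pi)-T(\Pi_n)|\le|\xi|$. Moreover, $\Pi_n$ is independent of $\xi$, and $P\{\eta=k\}\le Cn^{-1/2}$ for all $k$. Hence

$$\big|Ee^{itT}\omega(\xi)-Ee^{itT(\Pi_n)}\,E\omega(\xi)\big|\le|t|\,E|\xi|\omega(\xi)\le C|t|\delta^2.$$

Use the first estimate also at $t=0$, and divide by $E\omega(\xi')\ge\delta/2$. This gives

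$$\Big|Ee^{itT(\Pi_n)}-\frac{Ee^{itT'}\omega(\xi')}{E\omega(\xi')}\Big|\le C(1+|t|)^3\delta.$$

Under the probability measure with density $\omega(\xi')/E\omega(\xi')$, the element $(G_1,N_1,N_2,N_3)$ is still Gaussian. Since $T'$ is a continuous convex function of it, Ehrhard's inequality supplies $\phi$. □

**LEMMA 9.** *Assume* (C1) *and* (C3). *Let $\nu$ be a law with mean $0$ and variance $1$, and suppose that one of the following holds.*

(i) *$\nu$ is the law of $c_0+\sum_{k=1}^rc_k(N-t_k)^+$, where $c_1,\dots,c_r>0$.*

(ii) *$\nu$ has finite support and $\limsup\lambda/\log n=\infty$.*

*Let $O_l(\nu)$ be the set of $f\in\mathscr D$ for which, for some $n\ge l$, $\operatorname{Var}I_n(1)>0$ and the law of $I_n^*(1)$ is at distance less than $1/l$ from $\nu$. Then $O_l(\nu)$ is open and dense.*

PROOF. Openness follows from continuity and the bound $I_n(1)\le2$. Fix a continuous density $f_0$ with compact support and $0<\varepsilon<1$. We find a member of $O_l(\nu)$ within $2\varepsilon$ of $f_0$.

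*Step 1: reduction to one small cube.* Let $U$ be the uniform law on a cube containing a neighbourhood of the support of $f_0$. Let $z$ be a point at positive distance from this cube. Put $g_0=(1-\varepsilon)f_0$. We draw the sample from the probability measure

$$\mu=g_0\,dx+\varepsilon'U+\mu_1,$$

where $\mu_1$ is carried by $z+[-h,h]^d$ and has mass $\varepsilon-\varepsilon'\to0$. This measure and a function $g_1\ge0$ with $g_1\,dx\le\mu_1$ will be chosen below. Set

$$D_0=\int(g_0-f_n)^+,\qquad D_1=\int(g_1-f_n)^+.$$

For fixed $n$, choose nonnegative functions $r_i$ with $\int r_i=1-\int(g_0+g_1)$ such that

$$r_i\,dx\to\mu-(g_0+g_1)\,dx\ \text{ weakly},\qquad|\{r_i>0\}|\to0.$$

They are obtained by approximating the limit by finitely many atoms and spreading each atom over a very small cube.

The densities $f=g_0+g_1+r_i$ lie within $2\varepsilon$ of $f_0$. For them, $I_n(1)=2\int(f-f_n)^+$ differs from $2(D_0+D_1)+2\int r_i$ by at most $2\kappa v^{-1}|\{r_i>0\}|$. Since $D_0$ and $D_1$ are bounded continuous functions of the sample, it suffices to bring the standardized law of $D_0+D_1$ under $\mu$ close to $\nu$.

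Let $f_n^-$ be $f_n$ with its last summand deleted. On the support of $f_0$, uniform continuity and the component $\varepsilon'U$ give $Ef_n^-\ge g_0+c$. By Bernstein's inequality, $P\{f_n^-(x)<g_0(x)\}\le e^{-c\lambda}$ for all $x$. The deletion changes $D_0$ by at most

$$\lambda^{-1}\int K((x-X_n)/h)\,1\{f_n^-(x)<g_0(x)\}\,dx.$$

The inequality of Efron and Stein (1981) therefore yields

$$\operatorname{Var}D_0\le n^{-1}e^{-c\lambda}. \tag{2.15}$$

*Step 2: case* (i). For small $\gamma>0$, choose disjoint sets $B_k\subset\{K\ge\kappa/2\}$ with $\int_{B_k}K=\gamma c_k$. Their union $B$ satisfies $|B|\le C\gamma\le1/(3\kappa)$. Put $\alpha=1/\lambda$ and

$$\mu_1=\alpha\delta_z+3\kappa\alpha v^{-1}1_{z+hB}\,dx.$$

Let $g_1$ vanish outside $z+hB$, and let

$$g_1(z+hx)=Ef_n(z+hx)-t_k(n\alpha)^{1/2}K(x)/\lambda,\qquad x\in B_k.$$

We have $\alpha K(x)/v\le Ef_n(z+hx)\le2\kappa\alpha/v$ and $n\alpha\to\infty$. Hence $0\le g_1\le3\kappa\alpha/v$, as required.

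The variable $N_n=(n\alpha-\Pi_n\{z\})/(n\alpha)^{1/2}$ converges to $N$ with all moments. At any point, the observations from the continuous part of $\mu_1$ contribute to $\lambda f_n$ a term of variance at most $C\gamma n\alpha$. Integration over $B$ gives

$$E\Big(\frac{nD_1}{\gamma(n\alpha)^{1/2}}-\sum_{k=1}^rc_k(N_n-t_k)^+\Big)^2\le C\gamma,$$

with $C$ independent of $\gamma$. By (2.15), the variance of $nD_0/(n\alpha)^{1/2}$ is at most $\lambda e^{-c\lambda}\to0$. It remains to take $\gamma$ small and then $n$ large.

*Step 3: case* (ii). Let $t_0<\dots<t_r$ be the atoms of $\nu$. We first find points $y_1,\dots,y_r$ and sets $B_1,\dots,B_r$ of positive measure in $[-1,1]^d$ such that, for $x\in B_k$,

$$K(x-y_j)\ge c\ \text{ if }j\le k,\qquad K(x-y_j)=0\ \text{ if }j>k. \tag{2.16}$$

Let $e_1$ be the first unit vector and $\beta=\operatorname{ess\,sup}\{x_1:K(x)>0\}$. After a change on a null set, $K(x)=0$ for $x_1>\beta$. Start with $a_{r+1}=1$ and proceed downwards. Given $a_{k+1}$, the set

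$$S_k=\{x:K(x)>\kappa_k,\ x_1>\beta-a_{k+1}\}$$

has positive measure for some $\kappa_k>0$. Choose $0<a_k<a_{k+1}$ such that $|S_k\setminus(S_k-ae_1)|<|S_k|/(2r)$ for all $0<a\le a_k$. Then

$$y_j=-a_je_1,\qquad B_k=S_k\cap\bigcap_{j\le k}(S_k-a_je_1)$$

satisfy (2.16), and $|B_k|\ge|S_k|/2$. By (2.16), the $B_k$ are disjoint.

Define $\theta_j>0$ by $\exp(-\theta_1-\dots-\theta_k)=\nu\{t_k,\dots,t_r\}$. Put

$$g_1=\sum_{k=1}^r\frac{\gamma(t_k-t_{k-1})}{\lambda|B_k|}1_{z+hB_k},\qquad\mu_1=g_1\,dx+\sum_{j=1}^r\frac{\theta_j}n\delta_{z+hy_j}.$$

With probability at least $1-\gamma(t_r-t_0)$, no observation comes from $g_1\,dx$. Suppose that this happens and that $\gamma$ is small. If some observation equals $z+hy_j$ with $j\le k$, then $f_n\ge g_1$ on $z+hB_k$. Otherwise $f_n=0$ there. Thus

$$t_0+\frac{nD_1}\gamma=t_0+\sum_{k=1}^r(t_k-t_{k-1})\,1\big\{\Pi_n\{z+hy_1,\dots,z+hy_k\}=0\big\}.$$

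By the choice of the $\theta_j$, the law of the right side tends to $\nu$. The left side always lies in $[t_0,t_r]$, so its moments are controlled as well. Along a subsequence with $\lambda/\log n\to\infty$, (2.15) gives $\operatorname{Var}(nD_0)\to0$. Again we take $\gamma$ small and then $n$ large. □

PROOF OF THEOREM 1. Sufficiency follows from (2.1) and Lemmas 2 and 5.

Suppose that (1.2) and (1.3) fail. By Lemma 6 and Baire's theorem, $\bigcap_kO_k$ is a dense $G_\delta$-set in $\mathscr U$. For each of its members, a subsequence of suitably centered and normed $I_n(p)$ converges to $W$. Since $W$ is neither degenerate nor normal, the convergence of types theorem excludes the limit $N$ under any norming. □

PROOF OF COROLLARY. If $h\asymp n^{-1/(d+4)}$, then $nh^d\asymp h^{-4}$. So (1.2) is equivalent to $|p-2|\le d/4$, which is also implied by (1.3). This proves (i). Condition (1.2) always holds for $p=2$, and it fails for $p\ne2$ when $h=1/\log n$. This proves (ii). □

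PROOF OF THEOREM 2. Suppose that $\lambda=O(\log n)$. Lemma 7 gives $n\operatorname{Var}I_n(1)\ge n^{-o(1)}$. Apply Lemma 8 at the argument $t/(n\operatorname{Var}I_n(1))^{1/2}$. It provides nondecreasing convex functions $\phi_n$ such that

$$Ee^{itI_n^*(1)}-Ee^{it\phi_n(N)}\to0\qquad\text{for every }t.$$

The class of laws of such transforms is weakly closed, so $\mathscr L(f)\subset\mathscr M_c$.

If $f$ is also bounded, then (2.2) and (2.3) give $\sum EV_j^4\le Cv^3$, and $\sup|\ell|\le v$. Since $\sigma^2\ge vn^{-o(1)}$ and $v=n^{-1+o(1)}$, Lemma 2 applies with $q=4$. Hence $I_n^*(1)\to N$.

It remains to prove the generic statements. The laws in Lemma 9(i) are dense in $\mathscr M_c$. Indeed, if the law of $\phi(N)$ belongs to $\mathscr M_c$, then $\phi(N)$ is a mean square limit of variables $c_0+\sum c_k(N-t_k)^+$ with positive $c_1,\dots,c_r$, mean zero and variance less than one. To such a variable add the positive multiple of $(N-t)^+-E(N-t)^+$ that raises its variance to one. The added term tends to zero in probability as $t\to\infty$.

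Likewise, the finitely supported laws with mean zero and variance one are dense in $\mathscr M$. Any missing variance can be carried by two distant atoms of small mass.

In each case, choose a countable dense family of such laws $\nu$. By Lemma 9 and Baire's theorem, a generic density belongs to every $O_l(\nu)$. For such a density the closed set $\mathscr L(f)$ contains the whole family. It therefore equals $\mathscr M_c$ in case (i) and $\mathscr M$ in case (ii). □
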